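# A Demyanov-Type Algorithm That Computes the Held–Karp Bound in Õ(n^{9/4}) Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for the subtour relaxation of the symmetric or asymmetric traveling salesman problem on a complete graph with $n$ cities and arbitrary costs in $[0,1]$. It returns a feasible solution within $\varepsilon$ of the optimum in $n^{9/4}\,\mathrm{polylog}(n/\varepsilon)$ operations. The main ingredient is a solver for linear programs with nonnegative costs whose columns form an arbitrarily dense network together with a sparse general matrix. The bounds count exact operations on real numbers. They are not bounds on bit complexity.

## 1. INTRODUCTION

Lawphongpanich and Hearn (1987) sought to accelerate generalized linear programming with a device resembling Demyanov's minimax method. Their direction finding problem is a linear program containing every cut that is nearly active at the current point. They did not estimate the work involved, and two obstacles stand in the way of such an estimate. The nearly active cuts may be exponentially many, and the direction finding problem may be expensive even when written compactly.

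A natural test is the bound of Held and Karp (1970), for which column generation and dual ascent were tried from the outset. General cutting plane methods solve its Lagrangian dual to high accuracy in about $n^3$ operations (Lee, Sidford and Wong, 2015; Jiang et al., 2020). We know of no better published bound with polylogarithmic dependence on the accuracy. For symmetric metric costs, Chekuri and Quanrud (2017) obtain nearly linear time, but with a factor $\varepsilon^{-2}$.

In this paper, we overcome both obstacles for the Held–Karp bound and lower the exponent from $3$ to $9/4$. The nearly active subtour constraints are first packed into a linear program with nearly linearly many rows. That program still has order $n^2$ columns, so the method of Lee and Sidford (2015) would spend $n^{5/2}$ operations just reading it once per iteration. Our main contribution is to solve it while reading it only about $n^{1/4}$ times. The exponent $9/4$ equals the recently announced bound for matrix multiplication (OpenAI, 2026), although no fast matrix multiplication is used. One subroutine does rely on exact arithmetic.

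Section 2 fixes the problem, the model of computation and the known results that we use. Section 3 constructs the direction finding problem, and Section 4 solves it. Section 5 gives the complete algorithm and its analysis.

## 2. PRELIMINARIES

Let the cities be $V\cup\{r\}$, where $|V|=n\ge3$, and let each arc $e$ of the complete digraph have cost $c_e\in[0,1]$. Write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$. The Held–Karp bound is

$$
\begin{aligned}
\text{P1:}\quad f^*=\min\ & cx\\
\text{s.t. } & x(\delta^-(v))=x(\delta^+(v))=1 && \text{for every city } v,\\
& x(\delta^-(S))\ge1 && \text{for } \emptyset\ne S\subseteq V,\\
& x\ge0 .
\end{aligned}
$$

For symmetric costs, (P1) is equivalent to the undirected subtour relaxation through $x_{uv}+x_{vu}$.

We charge one unit for an exact arithmetic operation, comparison, exponential, logarithm, or uniform or normal random variate. Rounding is done by bisection. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$, and "poly" means a polynomial in $n/\varepsilon$. "With high probability" means that failure has probability at most any prescribed $1/\mathrm{poly}$.

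The following results are used without proof.

**(T1)** The convex hull of the arborescences rooted at $r$ is described by nonnegativity, in-degree one on $V$, and the cut constraints of (P1) (Edmonds, 1967). Capacities satisfying the cut constraints admit a fractional arborescence packing of value one (Edmonds, 1973). On $m$ arcs, a packing of value $9/10$ can be found in $\tilde O(m^2)$ operations (Garg and Könemann, 2007). A minimum cut with polynomially bounded integer capacities takes $\tilde O(m^{1+o(1)})$ operations (Chen et al., 2022).

**(T2)** Let $H=\sum_j h_jh_j^T$ be positive definite, and call $h_j^TH^{-1}h_j$ the leverage of term $j$. Keep terms independently, with probability at least the smaller of one and a logarithmic multiple of the leverage divided by $\eta^2$, and reweight them. With high probability, the result is between $(1-\eta)H$ and $(1+\eta)H$ (Spielman and Srivastava, 2011; Tropp, 2012).

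**(T3)** A Laplacian system on $m$ edges can be solved to accuracy $1/\mathrm{poly}$ in $\tilde O(m)$ operations (Spielman and Teng, 2014). After $\tilde O(m/\eta^2)$ operations, any effective resistance can be estimated within a factor $1\pm\eta$ in $\tilde O(\eta^{-2})$ operations (Spielman and Srivastava, 2011).

**(T4)** In $\tilde O(m)$ operations, the edges of a graph can be partitioned into subgraphs of conductance $1/\tilde O(1)$, with each vertex in $\tilde O(1)$ of them (Saranurak and Wang, 2019). In the same time, one can find an $O(\log n)$-spanner with $O(n\log n)$ edges in a weighted graph on $n$ vertices (Baswana and Sen, 2007).

**(T5)** Let $S$ be a nonsingular $N\times N$ matrix with $\tilde O(N)$ nonzeros. After $\tilde O(N^2)$ operations of randomized preprocessing, $S^{-1}v$ can be computed exactly, for any $v$, in $\tilde O(N^{3/2})$ operations (Eberly et al., 2006, 2007).

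The last statement consists of the setup phase and the solution step of their sparse solver, which work over any sufficiently large field. After random preconditioning, the inverse factors as $KT^{-1}K'$. The block Krylov matrices $K$ and $K'$ are applied through $O(\sqrt N)$ sparse products. The matrix $T$ is block Hankel, with $\sqrt N$ block rows, and is formed through $O(N)$ sparse products. Its structured inverse is computed in $\tilde O(N^2)$ operations and applied in $\tilde O(N^{3/2})$, using classical matrix multiplication.

## 3. A COMPACT DIRECTION FINDING PROBLEM

Throughout this section, $x\ge0$ has $\tilde O(n)$ nonzero entries, each an integer multiple of a common $1/\mathrm{poly}$ and at most poly. We assume that

$$\phi(S)=x(\delta^-(S))-1\ge0\qquad\text{for }\emptyset\ne S\subseteq V.$$

The nearly active constraints are those with small $\phi(S)$. By submodularity, if $S$ and $T$ intersect, then

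$$\phi(S\cap T)\le\phi(S)+\phi(T),\qquad \phi(S\cup T)\le\phi(S)+\phi(T).\tag{3.1}$$

For $U\subseteq V$, define

$$d_U(u,v)=\min\{\phi(S):u,v\in S\subseteq U\},$$

with value $\infty$ if $u$ or $v$ is outside $U$. Each value is one minimum cut computation, and (3.1) gives the triangle inequality.

The first lemma is a Helly property. Bárász, Becker and Frank (2005) proved one for a different family of directed cuts.

**Lemma 3.1:** Pairwise intersecting sets with $\phi<1/3$ have a common vertex.

**Proof:** Otherwise take a minimal subfamily $S_1,\dots,S_p$ with empty intersection, so $p\ge3$. Let $I(v)=\{i:v\in S_i\}$, and define

$$A_i=\{v:I(v)=\{1,\dots,p\}\setminus\{i\}\},\qquad B_k=\{v:|I(v)|\ge k\}$$

for $1\le i\le p$ and $1\le k\le p-2$. By minimality, these $2p-2$ subsets of $V$ are nonempty.

An arc $(u,v)$ enters $|I(v)\setminus I(u)|$ of the sets $S_i$. It enters at most that many of the new sets:

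- If $|I(v)|\le p-2$, it enters $(|I(v)|-|I(u)|)^+$ of them.
- If $u,v\in A_i$, it enters none.
- If $v\in A_i$ and $u\notin A_i$, it enters $\max\{1,p-1-|I(u)|\}$ of them, and $I(v)\not\subseteq I(u)$.

Hence $\sum_i(1+\phi(S_i))\ge2p-2$. The average of $\phi(S_i)$ is then at least $(p-2)/p\ge1/3$, a contradiction. ∎

Let $k_0=\lceil18\ln n\rceil+1$ and $\rho=1/(4k_0)$.

**Lemma 3.2:** Every nonempty $U\subseteq V$ contains a vertex $z$ such that at most $\frac23|U|^2$ ordered pairs satisfy $d_{U-z}(u,v)\le\rho$.

**Proof:** Suppose not. For each $z$ there is then a vertex $u_z$ whose $d_{U-z}$-ball of radius $\rho$ contains more than $\frac23|U|$ vertices. Draw $k_0$ independent uniform vertices of $U$. By Hoeffding's inequality, a given ball receives at most half the draws with probability at most $e^{-k_0/18}<1/n$. Fix an outcome in which every ball receives a strict majority.

For each $z$, let $S_z$ be the union of the sets attaining $d_{U-z}(u_z,v)$, over the drawn vertices $v$ in its ball. Then $S_z\subseteq U-z$, and $\phi(S_z)\le k_0\rho<1/3$ by (3.1). These sets intersect pairwise but have no common vertex, contrary to Lemma 3.1. ∎

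Distances can be estimated by combining arborescence packings with centroid decompositions, as Cen et al. (2021) did for minimum cuts.

**Lemma 3.3:** After $\tilde O(n^2)$ preprocessing operations, the following takes $\tilde O(|W|n^{1+o(1)})$ operations for any nonempty $W\subseteq U$. With high probability, one obtains estimates $\hat d_U\ge d_U$ on $W\times W$ such that $\hat d_U\le2d_U$ wherever $d_U\le1/3$.

**Proof:** Precompute the packing in (T1). For each request, draw $\tilde O(1)$ fresh arborescences from it and form their centroid decompositions. Every vertex has $O(\log n)$ ancestors in each decomposition. Compute $d_U(v,z)$ for each $v\in W$ and each ancestor $z$. Let $\hat d_U(u,v)$ be the minimum of $d_U(u,z)+d_U(z,v)$ over common ancestors. The triangle inequality gives $\hat d_U\ge d_U$.

Let $S$ attain $d_U(u,v)\le1/3$. A random arborescence enters $S$ at least once, and at most $\frac{10}9\cdot\frac43<\frac32$ times on average. With probability at least $1/2$ it enters exactly once, so that $S$ is connected in it. The first centroid removed from $S$ is then a common ancestor $z\in S$ of $u$ and $v$, giving $\hat d_U(u,v)\le2\phi(S)$. ∎

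A *cell* is a pair $(z,U)$ with $z\in U\subseteq V$. Put

$$\ell=\lceil\ln(n/\varepsilon)\rceil,\qquad D=\lceil7\ln n\rceil+1,\qquad R=\Theta(D\ell),\qquad \mu=\rho/(4R),$$

with a sufficiently large constant in $R$. The following recursion starts from $U=V$. Its Step 3 is the ball growing of Linial and Saks (1993).

**The Covering Procedure**

**Step 1.** For each $z\in U$, estimate the fraction of pairs in Lemma 3.2 within $1/24$, using $O(\ell)$ random pairs. Choose the $z$ with the smallest estimate and record the cell $(z,U)$.

**Step 2.** Form a graph on $U-z$ by joining $u$ and $v$ whenever $\hat d_{U-z}(u,v)\le2\mu$.

**Step 3.** Start a cluster at any remaining vertex. Repeatedly stop with probability $1/(4D)$, and otherwise add all remaining neighbors of the cluster. Remove the cluster, and continue until no vertex remains. Apply the procedure to each cluster.

Run the procedure $\Theta(\ell)$ times independently and keep all cells. Let $Z(v)$ be the set of centers $z$ of cells $(z,U)$ with $v\in U$. Note that $v\in Z(v)$.

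**Theorem 3.4:** For some $k=O(\ell^2)$ and $\varepsilon_0=\mu/(2k)=\Omega(\ell^{-5})$, the following hold with high probability.

i) Every vertex lies in at most $k$ cells.

ii) Every $S$ with $\phi(S)\le\mu$ satisfies $z\in S\subseteq U$ for some cell $(z,U)$.

iii) Each pair $u\ne v$ with $Z(u)\cap Z(v)\ne\emptyset$ can be given a *hub* in $Z(u)\cap Z(v)$ that belongs to every $S\ni u,v$ with $\phi(S)\le\varepsilon_0$.

The cells and hubs are computed in $\tilde O(n^{2+o(1)})$ operations.

**Proof:** With high probability all clusters have radius at most $R$. In a cluster with at least two vertices, every ordered pair therefore has $d_{U-z}\le4R\mu=\rho$. At most $\frac34|U|^2$ pairs have this property, by Step 1 and Lemma 3.2. Thus every cluster has size at most $\sqrt{3/4}\,|U|$, the depth is at most $D$, and (i) follows.

Fix $v$ and an execution of Step 3 involving it. When a cluster first meets the closed neighborhood of $v$, two more growth steps absorb the whole neighborhood. The neighborhood is therefore split with probability at most $1/(2D)$. With high probability, every $v$ has a run in which this happens at no level.

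Let $\phi(S)\le\mu$, choose $v\in S$, and follow the cells containing $v$ in such a run. If $S\subseteq U$ and $z\notin S$, then $S$ lies in the closed neighborhood of $v$, and hence in the next cell. Since $v$ eventually becomes a center, (ii) follows.

For (iii), use $u$ or $v$ as the hub if it lies in $Z(u)\cap Z(v)$. Otherwise use the common center $z$ maximizing $\hat d_{V-z}(u,v)$. Some common center has $d_{V-z}(u,v)>\mu/k$. If none did, intersecting the sets that attain these distances would give a set with $\phi\le\mu$ that contains $u$ and $v$ and no common center, contrary to (ii). The chosen hub thus has $\hat d_{V-z}(u,v)>\mu/k$, and so $d_{V-z}(u,v)>\varepsilon_0$.

For the hubs, apply Lemma 3.3 once for each $z$, with $W=\{v\ne z:z\in Z(v)\}$. These sets, like the cells, have total size $\tilde O(n)$. This gives the operation count. ∎

Call $\{v,z\}$ a *link* if $z\in Z(v)-v$. To an arc $e=(u,v)$ with hub $z$, assign the links $p_1(e)=\{u,z\}$ and $p_2(e)=\{v,z\}$. If $z\in\{u,v\}$, take both to be $\{u,v\}$ instead. The direction finding problem has nonnegative variables and reads

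$$
\begin{aligned}
\text{DF1:}\quad \min\ & cy\\
\text{s.t. }& y(\delta^-(v))=y(\delta^+(v))=1 &&\text{for every city }v,\\
& y_e=y_e^1+y_e^2 &&\text{for every arc with a hub},\\
& Y_p=\textstyle\sum_{(e,i):\,p_i(e)=p}y_e^i &&\text{for every link }p,\\
& Y_p=\textstyle\sum_{v\in p-z}o^C_{p,v} &&\text{for every cell }C=(z,U)\text{ and link }p\subseteq U,\\
& \textstyle\sum_{p:\,v\in p\subseteq U}o^C_{p,v}\le1 &&\text{for every cell }C=(z,U)\text{ and }v\in U-z.
\end{aligned}
$$

The last two groups are the orientation constraints of Martin (1991), imposed within cells. Aprile et al. (2021) localized those constraints by graph separators.

**Theorem 3.5:** Every feasible point of (P1) extends to a feasible point of (DF1). Every feasible point of (DF1) satisfies $y(\delta^-(S))\ge1$ whenever $\phi(S)\le\varepsilon_0$.

**Proof:** By (T1) and averaging, the first claim follows if every arborescence extends to a solution of the constraints other than the degree equations. Its arcs with hubs form an undirected forest. Replace them by links one at a time. When an edge $uv$ with hub $z\notin\{u,v\}$ is deleted, $z$ is disconnected from at least one of $u$ and $v$. Hence one of the two links can be inserted without creating a cycle.

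This defines $y^1$, $y^2$ and a forest $Y$. In a cell $(z,U)$, root each component of the forest induced on $U$, using $z$ for its own component. Assign each link to its end farther from the root. This defines $o^C$.

For the second claim, take a cell with $z\in S\subseteq U$. By Theorem 3.4, each arc inside $S$ has a hub in $S$, so both of its links lie in $S$. Therefore

$$\sum_{e\text{ inside }S}y_e\le\sum_{p\subseteq S}Y_p\le|S|-1.$$

Subtracting this from the in-degree equations for $S$ completes the proof. ∎

A *network column* has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. All other columns are called *general*.

**Lemma 3.6:** Problem (DF1) has a standard form with $\tilde O(n)$ rows whose general columns contain $\tilde O(n)$ nonzeros in total.

**Proof:** For a link $p$ and $v\in p$, introduce two variables, each defined by an equation. Let $F^+_{v,p}$ be the sum of $y_e^1$ over arcs leaving $v$ with $p_1(e)=p$. Let $F^-_{v,p}$ be the sum of $y_e^2$ over arcs entering $v$ with $p_2(e)=p$.

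Use $F^+$ in place of the $y^1$ terms in the out-degree equations, and $F^-$ in place of the $y^2$ terms in the in-degree equations. Eliminate $y_e$ for arcs with hubs, and substitute $Y_p=\sum_{v\in p}(F^+_{v,p}+F^-_{v,p})$.

Each arc variable now occurs in one equation on its tail side and one on its head side. Negating the head-side equations makes it a network column. The remaining columns, slacks included, have $O(nk^2)$ nonzeros. ∎

## 4. SOLVING THE DIRECTION FINDING PROBLEM

This section concerns the problem

$$\text{P2:}\quad \min\{cx:Ax=b,\ x\ge0\}.$$

Its notation is independent of Section 3. Here $\tilde O$, poly and high probability refer to $NU/\eta$.

**Theorem 4.1:** Suppose that (P2) has $m$ columns and at most $N$ rows, that its general columns contain at most $N$ nonzeros in total, and that $c\ge0$. Suppose also that all data have absolute value at most $U$, where $U\ge1$, and that some optimal solution $x^*$ has $\|x^*\|_1\le U$. For $0<\eta<1$, one can find, with high probability, an $x\ge0$ with at most $2N$ nonzeros such that

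$$\|Ax-b\|_1\le\eta,\qquad cx\le cx^*+\eta .$$

This takes $O(m)+\tilde O(N^{9/4})$ exact arithmetic operations.

We follow a weighted path as in Lee and Sidford (2014). The weights and the contraction argument adapt those of van den Brand et al. (2020a), and Lemma 4.5 adapts the use of expanders in van den Brand et al. (2020b). The new estimate is Lemma 4.6, which performs $N^{1/4}$ iterations for the price of one pass over a dense network.

Pad the problem so that it has exactly $N$ rows, with $N$ larger than an absolute constant. Of identical network columns, keep a cheapest one. Add to each cost an independent uniform number from $[\zeta,2\zeta]$, where $\zeta=\eta/(8U)$. Finally, append the positive and negative unit vectors as artificial columns of cost $M=2(U^2+1)/\eta$.

There are now $O(N^2)$ columns $a_j$, with costs $c'_j\ge\zeta$. The network columns are the edges of a connected multigraph on the rows and one ground vertex.

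Let $s_j(\pi)=c'_j-a_j^T\pi$, and set

$$\beta=\frac1{100\ln N},\qquad \alpha=\frac2{2+\beta},\qquad\gamma=\frac{\beta}{2+2\beta}.$$

For positive coefficients $W_j$ and a vector $q$, the *center* is the minimizer of

$$F(\pi)=-q^T\pi+\frac1\beta\sum_jW_js_j(\pi)^{-\beta}$$

over $s>0$. The domain is bounded, and $F$ has positive definite Hessian and tends to infinity at the boundary. The center therefore exists, is unique, and depends smoothly on $(W,q)$. At the center, define

$$w_j=W_js_j^{-\beta},\qquad x_j=w_j/s_j,\qquad H=\sum_j\frac{w_j}{s_j^2}a_ja_j^T .$$

The optimality condition is $\sum_jx_ja_j=q$.

Give edge $e$ the conductance $\kappa_e=w_e^\alpha/s_e^2$, and let $\sigma_e$ be its leverage in the Laplacian $L=\sum_e\kappa_ea_ea_e^T$. Put $\sigma_j=0$ for general columns. We will fix constants $\nu_j$ between $1/N$ and $O(\log N)$, with sum $O(N\log^2N)$. Define

$$\tau=\sigma+\nu,\qquad y_j=\ln(w_j/\tau_j).$$

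The state is *balanced* if $\|y\|_\infty\le\beta/100$.

**Lemma 4.2:** In a balanced state, $|a_j^Tv|\le3s_j\|v\|_H$ for all $j$ and $v$.

**Proof:** The range of $w$ gives $\frac12\le w_j^{\alpha-1}\le2$, so $L\preceq2H$. For an edge,

$$(a_e^Tv)^2\le\frac{\sigma_e}{\kappa_e}\|v\|_L^2\le\frac{4\sigma_e}{w_e}s_e^2\|v\|_H^2\le8s_e^2\|v\|_H^2.$$

For a general column we will have $\nu_j=1$, so $w_j\ge\frac12$ and the bound is immediate. ∎

Write $\|v\|_\tau^2=\sum_j\tau_jv_j^2$, and define $\|v\|_w$ likewise. With $K=200/\beta$, let

$$\|v\|=\|v\|_\infty+K\|v\|_\tau .$$

**Lemma 4.3:** In a balanced state, let $\ln W$ move with velocity $u$ and $q$ with velocity $\dot q$. Then

$$\|\dot y-(1-\gamma)u\|\le(1-\gamma-\beta/4)\|u\|+O(K)\|\dot q\|_{H^{-1}}.$$

The velocities of $\ln s$, $\ln w$ and $\ln\tau$ have norm $O(\|u\|+K\|\dot q\|_{H^{-1}})$.

**Proof:** Let $\Pi$ be the projection, orthogonal in the $w$-inner product, onto the vectors $(a_j^Tv/s_j)_j$. By Lemma 4.2, $\|\cdot\|_\infty\le3\|\cdot\|_w$ on its range. Differentiating the optimality condition gives

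$$(1+\beta)\dot s/s=\Pi u+r,$$

where $r$ is in that range and $\|r\|_w=\|\dot q\|_{H^{-1}}$.

Let $P_{ef}=\sqrt{\kappa_e\kappa_f}\,a_e^TL^{-1}a_f$, extended by zero to general columns. This is an orthogonal projection with diagonal $\sigma$. Differentiation gives $\dot\tau/\tau=\Lambda(\dot\kappa/\kappa)$, where

$$(\Lambda v)_e=\Big(\sigma_ev_e-\sum_fP_{ef}^2v_f\Big)\Big/\tau_e .$$

The matrix $(P_{ef}^2)$ is positive semidefinite, with nonnegative entries and row sums $\sigma_e$. Hence $\Lambda$ is self-adjoint in the $\tau$-inner product, with spectrum in $[0,1]$. Also, $P_{ef}^2\le\sigma_e\sigma_f$ and Cauchy–Schwarz give

$$\sum_fP_{ef}^2|v_f|\le\sigma_e\|v\|_\tau .\tag{4.1}$$

First suppose $\dot q=0$, and let $v=u-2\Pi u$, so that $\|v\|_w=\|u\|_w$. The choices of $\alpha$ and $\gamma$ give

$$\dot w/w=(1-\gamma)u+\gamma v,\qquad\dot\kappa/\kappa=\alpha v.$$

Thus the vector to be bounded is $z=(\gamma I-\alpha\Lambda)v$. By the spectral bound and (4.1),

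$$\|z\|_\tau\le(\alpha-\gamma)e^{\beta/100}\|u\|_\tau,$$

$$\|z\|_\infty\le(\alpha-\gamma)\|v\|_\infty+\|v\|_\tau\le(\alpha-\gamma)\|u\|_\infty+8\|u\|_\tau .$$

Therefore $\|z\|\le(\alpha-\gamma+\beta/50+8/K)\|u\|$. Since $\alpha\le1-\beta/3$, this is at most $(1-\gamma-\beta/4)\|u\|$.

The same estimates show that $\Pi$ and $\Lambda$ have norm $O(1)$ for $\|\cdot\|$. Since $\|r\|=O(K)\|\dot q\|_{H^{-1}}$, the remaining claims follow by linearity. ∎

Let $\lambda=500\ln N/\beta$. Choose $\delta$, $\delta_1$ and $h$, in that order, as sufficiently small constant multiples of $\beta/\lambda$, $\delta$ and $\delta_1$.

**The Path Following Procedure**

**Step 0.** Start at $\pi=0$. Find a spanner of stretch $\vartheta=O(\log N)$ for the edge lengths $s_e^2$. Set $w_e=16\vartheta$ on the spanner and $w_e=2/N$ on the other edges. Estimate $\sigma_e$ by $\hat\sigma_e$ within a factor $1\pm\delta_1$, and fix $\nu_e=w_e-\hat\sigma_e$. For general columns set $w_j=\nu_j=1$. Put $W_j=w_js_j^\beta$ and $q=\sum_jx_ja_j$.

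**Step 1.** (Direction) Obtain $\bar y$ and $\ln\bar\tau$ within $\delta$ of $y$ and $\ln\tau$ in every coordinate. Let $g_j=\sinh(\lambda\bar y_j)$. Find $v$ attaining at least $1-\delta$ times

$$G=\max\{g^Tv:\|v\|_\infty+K\|v\|_{\bar\tau}\le1\}.$$

**Step 2.** (Move) For one unit of time, move $\ln W$ with velocity $u=-hv$, and move $q$ with $\|\dot q\|_{H^{-1}}\le h^2$. Return to Step 1.

In Step 0, the spanner bounds the effective resistance across $e$ by $s_e^2/8$. Thus $\sigma_e\le w_e/4$, and $\nu$ has the promised range and sum. The point $0$ is the center, and $\|y\|_\infty\le\delta$.

**Lemma 4.4:** The state remains balanced.

**Proof:** Let $\Phi=\sum_j\cosh(\lambda y_j)$, which is initially $O(N^2)$. If $\Phi\le N^4$, then $\|y\|_\infty\le\ln(2N^4)/\lambda<\beta/100$. It suffices to show that $\dot\Phi<0$ at the first time $\Phi$ would reach $N^4$.

By Lemma 4.3 and continuity, $y$ and $\ln\tau$ stay within $O(\delta)$ of their estimates throughout a move. The current norm is therefore within a factor $1+O(\delta)$ of the norm in Step 1. Lemma 4.3 now gives

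$$g^T\dot y\le-hG\big(\beta/4-O(K\delta)\big),\qquad\sum_j|g_j\dot y_j|=O(hG).$$

Moreover, $|\sinh(\lambda y_j)-g_j|=O(\lambda\delta)(|g_j|+1)$. By the choice of $\delta$,

$$\dot\Phi/\lambda\le-h\beta G/8+O(hN^2).$$

Taking $v$ proportional to the signs of $g$ shows that

$$G\ge\frac{\Phi/2-O(N^2)}{O(K\sqrt N\log N)}.$$

At $\Phi=N^4$, the derivative is negative. ∎

We can now specify the motion of $q$. The optimality condition and Cauchy–Schwarz give $\|q\|_{H^{-1}}^2\le\sum_jw_j=\tilde O(N)$. One move may therefore multiply $q$ by $e^{\pm\theta}$, for a fixed $\theta=1/\tilde O(\sqrt N)$.

The artificial columns give $H\succeq I/\mathrm{poly}$. Shrink $q$ until it is polynomially small, move it linearly to a polynomially small positive multiple of $b$ in one iteration, and enlarge it to $tb$. For $t=\mathrm{poly}$, this takes $\tilde O(\sqrt N)$ iterations.

All slacks stay between $1/\mathrm{poly}$ and poly. Indeed, $\|\pi\|_\infty<M$, and

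$$\sum_jw_jc'_j/s_j=c'x=q^T\pi+\sum_jw_j .\tag{4.2}$$

The next two lemmas implement the procedure.

**Lemma 4.5:** Let the edges have thresholds $\theta_e$ between $1/\mathrm{poly}$ and poly. After $\tilde O(N^2)$ preprocessing operations, all edges with $|a_e^Tv|\ge\theta_e$ can be listed, for any $v$, in

$$\tilde O\Big(N+\sum_e\min\{1,(a_e^Tv)^2/\theta_e^2\}\Big)$$

operations.

**Proof:** Group the edges into classes with $\theta_e\in[\theta,2\theta)$, and decompose each class by (T4). Give the ground vertex the value zero. In each piece, compute a degree-weighted median $\bar v$ of $v$, and scan the edges at vertices with $|v_i-\bar v|\ge\theta/2$. Every required edge is scanned.

Apply Cheeger's inequality to the two functions $\min\{(v_i-\bar v)^\pm,\theta/2\}$, each supported on at most half the volume. It bounds the total degree of the scanned vertices by $\tilde O(1)\sum_e\min\{1,(a_e^Tv)^2/\theta^2\}$, the sum being over the piece. ∎

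**Lemma 4.6:** Let $B=\lceil N^{1/4}\rceil$. With high probability, each block of $B$ iterations can be performed in $\tilde O(N^2)$ operations, while maintaining a point $\tilde\pi$ with $\|\tilde\pi-\pi\|_H=O(h)$.

**Proof:** Write $\tilde s=s(\tilde\pi)$ and $\tilde x_j=W_j\tilde s_j^{-1-\beta}$. A superscript $0$ denotes the start of the block. At that time, evaluate these quantities for all columns, compute $\sum_j\tilde x_j^0a_j$, and estimate all leverages by (T3). This costs $\tilde O(N^2)$.

*(a) Few columns change.* Let $V_j$ be the sum of the total variations of $\ln W_j$, $\ln s_j$ and $\ln\tau_j$ so far in the block. Let $\tau_j^*$ be the largest value of $\tau_j$ in that period. There is a time interval containing this maximum on which the variation is $\min\{V_j,1\}$. On it, $\tau_j\ge\tau_j^*/e$. Cauchy–Schwarz in time, followed by Lemma 4.3, gives

$$\sum_j\tau_j^*\min\{V_j,1\}^2=O(B^2).\tag{4.3}$$

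*Mark* a column for the rest of the block once $W_j$ or $\tilde s_j$ has changed from its initial value by a relative amount $\delta_1$, or $\bar\tau_j$ has changed by a factor two. A marked column has $V_j=\Omega(\delta_1)$. Since $\tau\ge1/N$, the marked set $X$ satisfies

$$\sum_{j\in X}\tau_j^*=\tilde O(B^2),\qquad|X|=\tilde O(NB^2).\tag{4.4}$$

Let

$$\Delta_j=\min\{1,\ |\ln(W_j/W_j^0)|+|\ln(\tilde s_j/\tilde s_j^0)|\}.$$

The accuracy of $\tilde\pi$ gives $\sum_j\tau_j\ln^2(\tilde s_j/s_j)=O(1)$, both now and at the start. With (4.3), this yields

$$\sum_j\Delta_j^2=O(NB^2),\qquad\sum_{j\notin X}\tau_j\Delta_j^2=O(B^2).\tag{4.5}$$

Compute stored values $\bar s$, $\bar w$, $\bar\kappa$ from the current $W$ and $\tilde s$ on marked columns, and from their initial values elsewhere. Their relative errors are $O(\delta_1)$. So are those of the leverages in the Laplacian $\bar L$ with conductances $\bar\kappa$. Part (e) maintains these leverages within $O(\delta_1)\tau_e$, which supplies the estimates required in Step 1.

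*(b) Moving the coefficients.* Round $\bar y$ and $\ln\bar\tau$ to multiples of $\delta_1$. The columns fall into $\tilde O(1)$ buckets. By symmetry and convexity, $v$ can be taken constant on each bucket, so Step 1 is a convex program in $\tilde O(1)$ variables.

Store $\ln W_j$ as an individual offset plus a running total for its bucket. Balanced search trees then allow us to evaluate $W_j$, change its bucket, and detect when it requires marking, at cost $\tilde O(1)$ per event. They also allow sampling at rates determined by $\bar\tau$ in time nearly linear in the sample size.

*(c) Following the center.* After a move, we estimate $\nabla F(\tilde\pi)=\sum_j\tilde x_ja_j-q$. Start from the stored initial sum, and add the changes $(\tilde x_j-\tilde x_j^0)a_j$ exactly for marked and general columns. Estimate the remaining changes by $Q$ independent draws with probabilities proportional to $\bar\tau$.

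For an unmarked edge, Lemma 4.2 bounds the $H^{-1}$-norm of its change by $O(\tau_e\Delta_e)$. Each term of the estimator therefore has norm $\tilde O(N/Q)$. By (4.5), the total variance is $\tilde O(NB^2/Q)$. Bernstein's inequality in a Hilbert space (Pinelis, 1994) shows that some $Q=\tilde O(NB^2)$ gives an estimate $\hat g$ with error at most $h$.

By (T2) and Lemma 4.2, the general columns and a fresh sample of $\tilde O(N)$ edges give a matrix $\hat H$ within a factor $1\pm1/20$ of $H$. Replace $\tilde\pi$ by $\tilde\pi-\hat H^{-1}\hat g$.

The center moved by $O(h)$. Within that distance, the Hessian of $F$ is $(1+\beta)(1\pm O(h))H$. The update thus multiplies the error by at most $1/4$ and adds $O(h)$, which preserves the bound $O(h)$. The linear system is treated in part (f).

*(d) Detecting changes of slacks.* Check the general columns directly. For edges, apply Lemma 4.5 to $\tilde\pi-\tilde\pi^0$ with thresholds $\delta_1\tilde s_e^0$. By (4.5), this costs $\tilde O(NB^2)$. Then update the stored values on $X$.

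*(e) Detecting changes of leverages.* Let $\bar L$ and $\bar L'$ be the stored Laplacians before and after this update. Let $L_X$ be the part of $\bar L$ on marked edges. Then $-\frac12L_X\preceq\bar L'-\bar L\preceq\frac12L_X$.

For $0\preceq Z\preceq I$, we have $(I-Z/2)^{-1}\preceq I+Z$ and $(I+Z/2)^{-1}\succeq I-Z$. Hence the leverage of an unmarked edge changes by at most

$$E_e=\bar\kappa_e\,a_e^T\bar L^{-1}L_X\bar L^{-1}a_e .$$

We find every unmarked edge with $E_e\ge T_e$, where $T_e=\delta_1\bar\tau_e^0/B$. With independent standard normal variables $\xi_f$, let

$$Y=\bar L^{-1}\sum_{\text{edges }f\in X}\xi_f\sqrt{\bar\kappa_f}\,a_f .$$

Then $\sqrt{\bar\kappa_e}\,a_e^TY$ is normal with variance $E_e$. The mean of $\|Y\|_{\bar L}^2$ is the total leverage of $X$. By (4.4) and the Gaussian tail bound, $\|Y\|_{\bar L}=\tilde O(B)$ with high probability.

Use (T2) and (T3) to compute an approximation $\hat Y$ with relative error $B^{-3/2}/\tilde O(1)$ in the $\bar L$-norm. This costs $\tilde O(NB^3)$. For every unmarked edge,

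$$\sqrt{\bar\kappa_e}\,|a_e^T(\hat Y-Y)|\le O(\sqrt{\tau_e})\,\|\hat Y-Y\|_{\bar L}\le\tfrac14\sqrt{T_e}.$$

Apply Lemma 4.5 to $\hat Y$ with the fixed thresholds $\frac14\sqrt{T_e/\bar\kappa_e^0}$. An unmarked edge with $E_e\ge T_e$ is listed with probability at least $1/2$. The cost is

$$\tilde O\big(N+|X|+NB\|\hat Y\|_{\bar L}^2\big)=\tilde O(NB^3).$$

Repeat this $\tilde O(1)$ times. Re-estimate the leverages of all listed and marked edges by applying (T3) to a fresh sparsifier of $\bar L'$. The previous $\bar\tau$ is a valid sampling rate, since one update changes leverages by at most a constant factor. Between re-estimations, the leverage of any edge drifts by at most $BT_e=O(\delta_1)\tau_e$, as required.

*(f) Solving the linear systems.* At the start of the block, draw an independent uniform $\omega_e\in[0,1]$ for each edge. Let $p_e=\min\{1,C\bar w_e\}$, where $C$ is a sufficiently large logarithmic factor, and set

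$$S=\sum_{e:\,\omega_e\le p_e}\frac{\bar w_e}{p_e\bar s_e^2}a_ea_e^T+\sum_{j\text{ general}}\frac{\bar w_j}{\bar s_j^2}a_ja_j^T.$$

Suppose for the moment that the iterates are independent of $\omega$. By (T2), $S$ is always within a factor two of $H$, and it has $\tilde O(N)$ nonzeros. Only marked columns contribute to $S-S^0$, and an edge can contribute only if $\omega_e=O(C\tau_e^*)$. By (4.4), just $\tilde O(B^2)$ columns contribute during the entire block, with high probability.

Preprocess $S^0$ by (T5), and compute $(S^0)^{-1}a_j$ when such a column first appears. The total cost is $\tilde O(N^2+B^2N^{3/2})=\tilde O(N^2)$.

In each iteration, invert the resulting Woodbury matrix of order $\tilde O(B^2)$ in $\tilde O(B^6)=\tilde O(N^{3/2})$ operations. Then $S^{-1}$ can be applied in $\tilde O(N^{3/2})$ operations. With this preconditioner, $\tilde O(1)$ Richardson steps solve the system in (c) to any accuracy $1/\mathrm{poly}$.

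To justify the independence, we use a device of Lee and Sidford (2015). Add to each solution a uniform vector from a polynomially small cube, which does not affect (c). In an ideal run that solves the systems exactly, $\omega$ is never used, so the preceding bounds hold. Make the actual solution error smaller than the side of the cube by a further polynomial factor. Given a common history in which those bounds hold, the ideal and actual noisy solutions have total variation distance $1/\mathrm{poly}$. The two runs can therefore be coupled to agree throughout, with high probability.

Each iteration costs $\tilde O(NB^3+N^{3/2})$, apart from the $\tilde O(N^2)$ charged to the block. Since $NB^4=O(N^2)$, the lemma follows. ∎

**Proof of Theorem 4.1:** There are $\tilde O(N^{1/4})$ blocks, for a total of $\tilde O(N^{9/4})$ operations. At the final center, $x/t$ is feasible for the problem with artificial columns. By (4.2) and weak duality,

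$$c'x/t=b^T\pi+\tilde O(N)/t\le cx^*+\eta/2$$

for a sufficiently large $t=\mathrm{poly}$. Since $cx^*\le U^2$, the artificial variables sum to at most $\eta/2$.

For sparsity, suppose that $2N$ original columns have $|s_j(\pi)|\le\zeta'$ for some $\pi$. Choose among them a basis of their span with maximum volume. Every other column is a combination of the basis with coefficients in $[-1,1]$. Its perturbed cost must therefore lie in an interval of length $2(N+1)\zeta'$ determined by the costs of the basis.

The probability that this happens for any $2N$ columns is at most

$$\big(O(N^2)\big)^{2N}\big(2(N+1)\zeta'/\zeta\big)^N,$$

which is negligible for a suitable $\zeta'=1/\mathrm{poly}$. Thus all but $2N$ original entries of $x/t$ are at most $\tilde O(1)/(t\zeta')$. Choose $t$ large enough that deleting them changes the residual by at most $\eta/4$.

Finally, $\tilde O(1)$ further steps as in (c), with exact gradients, determine $x/t$ to any accuracy $1/\mathrm{poly}$ at cost $\tilde O(N^2)$. Return its $2N$ largest original entries. ∎

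## 5. A FEASIBLE DIRECTION ALGORITHM AND ITS CONVERGENCE

We return to (P1). Let $\eta$ be a sufficiently small constant multiple of $\varepsilon/n^3$. Call $x\ge0$ *nearly feasible* if its degrees are within $\eta$ of one and all its cuts in (P1) are at least $1-\eta$. Let $\varepsilon_0$ be as in Theorem 3.4, and put $t=\varepsilon_0/4$.

**A Feasible Direction Algorithm**

**Step 0.** Let $x_0$ be any tour, and set $i=0$.

**Step 1.** (Nearly active constraints) Round $x_i/(1-\eta)$ upward to multiples of $1/\lceil4(n+1)^2/\varepsilon_0\rceil$. Construct the cells and hubs for this vector.

**Step 2.** (Direction finding) Solve (DF1) by Theorem 4.1, with accuracy a sufficiently small constant multiple of $\eta$. Let $y_i$ be the resulting arc vector.

**Step 3.** (Move) Set $x_{i+1}=x_i+t(y_i-x_i)$, and increase $i$ by one. If $i<t^{-1}\ln((n+1)/\eta)$, go to Step 1. Otherwise, repair $x_i$ as in Lemma 5.2 and stop.

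**Lemma 5.1:** With high probability, every $x_i$ is nearly feasible, has $\tilde O(n)$ nonzeros, and satisfies

$$cx_i\le f^*+\eta+(1-t)^i(n+1).$$

**Proof:** We use induction on $i$. There are $\tilde O(1)$ iterations, and each adds $\tilde O(n)$ arcs by Theorem 4.1. The rounded vector in Step 1 therefore meets the assumptions of Section 3. Theorem 3.5 gives $cy_i\le f^*+\eta$, and the cost bound follows.

The derivation of a cut inequality in Theorem 3.5 uses each equation of Lemma 3.6 a bounded number of times. Hence $y_i$ has degrees within $\eta$ of one, and $y_i(\delta^-(S))\ge1-\eta$ whenever $\phi(S)\le\varepsilon_0$. These conditions pass to $x_{i+1}$ by convexity.

For every other $S$, we have $x_i(\delta^-(S))\ge(1-\eta)(1+3\varepsilon_0/4)$. Since $y_i\ge0$,

$$x_{i+1}(\delta^-(S))\ge(1-\eta)(1-\varepsilon_0/4)(1+3\varepsilon_0/4)\ge1-\eta.\qquad∎$$

**Lemma 5.2:** A nearly feasible vector can be made feasible for (P1) in $O(n^2)$ operations, at an added cost of $O(n^3\eta)$.

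**Proof:** Divide the vector by $1+\eta$. Its degrees now lie in $[1-2\eta,1]$, and its cuts are at least $1-2\eta$. Add total mass at most $2\eta(n+1)$, temporarily allowing loops, to make all degrees one.

Next mix in the vector with $1/n$ on every arc, giving it weight $6\eta n^2$. That vector has cuts at least $4/3$ for $2\le|S|\le n-1$, so these cuts of the mixture are at least one.

To remove a loop at $v$, also remove the same mass from an arc $(u,u')$ avoiding $v$, and place it on both $(u,v)$ and $(v,u')$. The uniform component supplies enough mass. No degree changes, and no cut decreases. The cases $|S|=1$ and $S=V$ now follow from the degree equations. The total mass added is $O(n^3\eta)$. ∎

**Theorem 5.3:** For arbitrary costs in $[0,1]$ on the complete digraph and $0<\varepsilon<1$, the algorithm returns, with high probability, a feasible solution of (P1) with cost at most $f^*+\varepsilon$. It uses $n^{9/4}\,\mathrm{polylog}(n/\varepsilon)$ exact arithmetic operations.

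**Proof:** Feasibility and the cost bound follow from Lemmas 5.1 and 5.2. There are $\tilde O(1)$ iterations. Step 1 costs $\tilde O(n^{2+o(1)})$ by Theorem 3.4. By Lemma 3.6, Theorem 4.1 applies in Step 2 with $N=\tilde O(n)$. Its costs are nonnegative, and every feasible point has $\ell_1$-norm $\tilde O(n)$. Step 2 therefore costs $\tilde O(n^{9/4})$. ∎

For this problem, then, using all nearly active constraints reduces the number of direction finding problems to a polylogarithm, and each is solved with about $n^{1/4}$ passes over the costs. The result concerns arithmetic complexity only. The subroutine (T5) forms matrix powers of degree about $\sqrt n$, and we have not bounded the precision it requires. Whether the exponent $9/4$ can also be attained in bit operations is left open.
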